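# Exact Entropies for Finite Strings: Approximation and Impossibility Theorems

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Prefix complexity $K$ obeys the laws of Shannon entropy only up to error terms. We determine how close to $K$ an entropy can be if it obeys three of these laws exactly: the chain rule, the nonnegativity of conditional entropy, and the rule that conditioning never increases entropy. Error is measured on pairs of strings of length at most $n$. The first two laws cost only a constant. With all three, every entropy has error at least $n/(150\log_2 n)$ for infinitely many $n$, and one upper semicomputable entropy has error $O(n/\log n)$ for all $n$. If the entropy may depend on $n$, the least error lies between constant multiples of $\sqrt n$ and $\sqrt{n\log n}$. An exact entropy to which each partial recursive operation adds at most a constant is $O(\sqrt K)$, and the exponent is best possible. Finally, if each string $x$ is assigned a random variable with at most $2^{|x|}$ values, then, whatever their joint distribution, the Shannon entropies of these variables have error $\Omega(n)$.**

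## I. Introduction

Kolmogorov and Levin [2] showed that program-size complexity satisfies the chain rule of information theory up to a logarithmic term. Using prefix-free programs, Levin and Gács [3] and Chaitin [4] reduced this term to a constant. Solomonoff [1, Section VII] removed it altogether with his entropy $H^*$. However, $H^*(x,y)$ is infinite unless one string is a prefix of the other, so it does not measure the information needed to obtain $y$ from $x$. The question left by his comparison is whether an entropy can be exact and still agree with program size.

Later work has accepted the error terms. Hammer, Romashchenko, Shen, and Vereshchagin [5] proved that every linear inequality for Shannon entropy holds for complexity with logarithmic precision. They associate random variables with one fixed tuple of strings at a time. Steudel, Janzing, and Schölkopf [6] define information measures by the axioms used below, with complexity as an approximate example. Lang *et al.* [7] treat the chain rule modulo constants. Differences between the two theories are known for assertions with alternating quantifiers [8] and for conditional inequalities [9]. We know of no earlier bound on the distance from complexity to a single exact entropy defined on all strings.

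Section II defines exact entropies. It shows that the chain rule and nonnegativity alone can be had with bounded error. The difficulty therefore lies in the rule that conditioning never increases entropy.

Section III proves an inequality, based on transposing a matrix, that holds for every exact entropy. Section IV deduces that the error on strings of length at most $n$ is $\Omega(\sqrt n)$ for all large $n$, and $\Omega(n/\log n)$ for infinitely many $n$.

Section V constructs exact entropies that attain the second bound and, for each given $n$, come within a factor $O(\sqrt{\log n})$ of the first. It follows that the theorem of [5] is far from uniform in the number of variables, even for Shannon-type inequalities whose terms involve at most two variables.

Section VI considers exact entropies that, like complexity, are raised by at most a constant under each recursive operation. They grow at most as the square root of complexity.

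Section VII asks whether complexity can be the entropy of one ensemble of random variables. The error is shown to be linear in $n$ in two cases: for Shannon entropy when the variable assigned to $x$ has at most $2^{|x|}$ values, and for the self-information of typical outcomes with arbitrary discrete variables.

## II. Exact Entropies and the Chain Rule

Strings are binary, $|x|$ is the length of $x$, $\#S$ is the size of the set $S$, and lg is the logarithm to base 2. We write $K$ for prefix complexity, the $H^c$ of [1]. Tuples and finite sets of strings are given fixed recursive encodings. For a bounded number of strings, the complexities of the tuple and of the set differ by $O(1)$. Unless otherwise stated, implied constants depend only on the universal machine and the encodings.

We use the following standard facts [3], [4], [13].

- $\sum_x2^{-K(x)}\le1$. In particular, the mean of $K$ over any $2^m$ distinct objects is at least $m$.
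- Every nonnegative lower semicomputable function with a finite sum is $O(2^{-K})$.
- $K(x)\le|x|+O(\lg(|x|+2))$, and a fixed recursive map raises $K$ by at most a constant.
- $K(x,y)=K(x)+K(y\mid x^*)+O(1)$, where $x^*$ is a shortest program for $x$. Consequently $K$ is subadditive up to a constant, and

$$K(z,x,y)+K(z)\le K(z,x)+K(z,y)+O(1).\tag{1}$$

Let $h$ be a real function on finite sets of strings, with $h(\emptyset)=0$. In its arguments a string stands for a one-element set and a comma stands for union. Define

$$h(Y\mid X)\triangleq h(X,Y)-h(X).\tag{2}$$

The chain rule is then an identity. We call $h$ an *exact entropy* if, for all finite sets,

$$h(Y\mid X)\ge0,\tag{3}$$

$$h(Y\mid X')\le h(Y\mid X)\qquad\text{whenever }X\subseteq X'.\tag{4}$$

These are the polymatroid axioms. Joint Shannon entropies satisfy them. No computability is assumed. From (2)–(4),

$$h(Y,Y'\mid X)\le h(Y\mid X)+h(Y'\mid X),\qquad h(X''\mid X)\le h(X'\mid X)+h(X''\mid X').\tag{5}$$

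The *error* of $h$ is

$$e_h(n)\triangleq\max_{|x|,|y|\le n}|h(x,y)-K(x,y)|.\tag{6}$$

The case $x=y$ is included. Thus $e_h$ controls just the three quantities in the equation $h(x,y)=h(x)+h(y\mid x)$. It places no direct demand on larger sets.

If (4) is not required, Solomonoff's idea of a probability of co-occurrence can be made to agree with $K$.

*Theorem 1:* There is a function $H^\circ$ with $H^\circ(\emptyset)=0$ that satisfies (3) and

$$K(S)-O(1)\le H^\circ(S)\le K(S)+\#S+O(1).$$

*Proof:* In analogy with Cover's sum over extensions [14], put

$$\mu(S)\triangleq\sum_{R\supseteq S}2^{-K(R)-\#R},\qquad H^\circ(S)\triangleq-\lg\frac{\mu(S)}{\mu(\emptyset)},$$

where $R$ ranges over finite sets. Since $\mu$ decreases as $S$ grows, (3) holds. The term $R=S$ gives the upper bound. The function $\mu$ is lower semicomputable, and $\sum_S\mu(S)=\sum_R2^{-K(R)}\le1$. This gives the lower bound. Q.E.D.

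## III. The Transposition Inequality

A string $M$ of length $L^2$ will be read as an $L\times L$ matrix, row by row, and $M^{\mathsf T}$ is its transpose. Bitwise addition modulo 2 is written $\oplus$.

Fix an exact entropy $h$. Let $c(m)$ be the largest of the following quantities:

- $h(xy\mid x,y)$, $h(x\mid xy)$, and $h(y\mid xy)$, where $|x|=|y|$ and $|xy|\le m$;
- $h(x\oplus y\mid x,y)$, where $|x|=|y|\le m$;
- $h(M^{\mathsf T}\mid M)$, where $|M|$ is a square not exceeding $m$.

Let $\bar h(m)$ and $\hat h(m)$ be the mean and the maximum of $h(x)$ over strings of length $m$.

*Theorem 2:* Let $L\ge2$ be a power of two, and let

$$\Gamma\triangleq L^2\sum_m\frac{c(m)}m,$$

the sum being over the powers of two with $L\le m\le4L^2$. Then

$$\bar h(4L^2)\le\bar h(L^2)+\hat h(L)+26\,\Gamma.\tag{7}$$

The idea is that the columns of a matrix have little entropy in total, given its rows. Hence some one column has very little. By (4), it still has very little after we add further rows that conceal it completely.

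*Lemma 1:* Let $w$ have length $qL^2$, where $q$ is 1 or 4, and let $B(w)$ be the set of its consecutive blocks of length $L$. Then

$$h(w\mid B(w))\le q\Gamma,\qquad h(B(w)\mid w)\le2q\Gamma.$$

*Proof:* Let $B_m$ be the set of consecutive blocks of length $m$, for powers of two $L\le m\le qL^2$. There are at most $qL^2/m$ such blocks. For $m\ge2L$, (4) and (5) give

$$h(B_m\mid B_{m/2})\le\frac{qL^2}m\,c(m),\qquad h(B_{m/2}\mid B_m)\le\frac{2qL^2}m\,c(m).$$

Summing over $m$ and using (5) proves the lemma.

*Proof of Theorem 2:* Choose $M$ uniformly among the strings of length $L^2$. Let $R=B(M)$ be its set of rows. Let $a_1,\dots,a_L$ be its columns, so that $A\triangleq\{a_1,\dots,a_L\}=B(M^{\mathsf T})$. Note that $c(L^2)\le\Gamma$ and $Lc(L)\le\Gamma$. By Lemma 1,

$$h(A\mid M)\le h(M^{\mathsf T}\mid M)+h(A\mid M^{\mathsf T})\le3\Gamma,$$

$$h(A\mid R)\le h(M\mid R)+h(A\mid M)\le4\Gamma.$$

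The chain rule gives

$$h(A\mid R)=\sum_{i=1}^Lh(a_i\mid R,a_1,\dots,a_{i-1}).$$

We can therefore fix an index $i$, not depending on $M$, such that

$$E\,h(a_i\mid R,a_1,\dots,a_{i-1})\le4\Gamma/L.\tag{8}$$

Let $u$ be the string of length $L$ whose only 1 is in position $i$. Put

$$R'\triangleq\{r\oplus u:r\in R\},\qquad X\triangleq R\cup R'\cup\{a_1,\dots,a_{i-1}\}.$$

By (4) and (8), $E\,h(a_i\mid X)\le4\Gamma/L$.

Changing an entry in column $i$ replaces a row $r$ by $r\oplus u$. This leaves the set $R\cup R'$ and the other columns unchanged. Thus $X$ is a function of the columns other than $a_i$, and $a_i$ is uniformly distributed and independent of $X$.

Now choose $w$ uniformly among the strings of length $4L^2$, independently of $M$. For each of its $4L$ blocks $b$, the pair $(b,X)$ has the same distribution as $(a_i,X)$. Hence $E\,h(B(w)\mid X)\le16\Gamma$, and Lemma 1 gives

$$E\,h(w\mid X)\le20\Gamma.\tag{9}$$

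On the other hand,

$$h(X\mid M,u)\le h(R\mid M)+h(R'\mid R,u)+h(A\mid M)\le2\Gamma+Lc(L)+3\Gamma\le6\Gamma.\tag{10}$$

Finally,

$$h(w)\le h(M)+h(u)+h(X\mid M,u)+h(w\mid X).$$

Taking expectations and using (9) and (10), we obtain (7). Q.E.D.

Complexity escapes this argument at the step from $R$ to $X$. Someone who is given the set $X$ needs about $L$ bits to say which of its members are the true rows. An exact entropy can make no such charge. Matrix transposition has also served as a test problem for information inequalities in network coding [12], for a different purpose.

## IV. Lower Bounds on the Error

*Theorem 3:* There is a $J_0$ such that, for every exact entropy $h$ and every integer $J\ge J_0$,

$$\sum_{j=J+1}^{2J+3}\frac{e_h(2^j)}{2^j}\ge\frac1{150}.\tag{11}$$

We first show that accuracy on pairs makes simple operations cheap.

*Lemma 1:* Let $h$ be an exact entropy.

a) If $g$ is recursive and $|z|,|g(z)|\le n$, then $h(g(z)\mid z)\le2e_h(n)+O(1)$.

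b) Let $k\ge2$, let $x_1,\dots,x_k$ have a common length $m$, let $w$ be their concatenation, and put $e=e_h(km)$. Then

$$h(w\mid x_1,\dots,x_k)\le6(k-1)e+O(1),$$

$$|h(x_1,\dots,x_k)-K(x_1,\dots,x_k)|\le6ke+O(1).$$

The constants may depend on $g$ and $k$, but not on $h$.

*Proof:* Part a) follows from (6) and $K(g(z),z)\le K(z,z)+O(1)$.

For b), let $w_i=x_1\cdots x_i$. For fixed $i\ge2$, both $w_{i-1}$ and $x_i$ are recursive functions of $w_i$. By a),

$$h(w_i,w_{i-1},x_i)\le h(w_i)+4e+O(1)\le K(w_i)+5e+O(1).$$

Also $h(w_{i-1},x_i)\ge K(w_i)-e-O(1)$. Subtraction gives $h(w_i\mid w_{i-1},x_i)\le6e+O(1)$, and summing over $i$ gives the first assertion.

Part a) also gives $h(x_1,\dots,x_k\mid w)\le2ke+O(1)$. Since $h(w)$ is within $e+O(1)$ of $K(x_1,\dots,x_k)$, the second assertion follows.

*Proof of Theorem 3:* Since $x\oplus y$ is a recursive function of $xy$ when $|x|=|y|$, Lemma 1 and (5) give

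$$c(m)\le8e_h(2m)+O(1).$$

Put $L=2^J$, and let $\Sigma$ be the sum in (11). Then

$$\Gamma\le16L^2\Sigma+O(L),\qquad e_h(4L^2)\le4L^2\Sigma.$$

The standard bounds on $K$ give

$$\begin{aligned}
\bar h(4L^2)&\ge4L^2-e_h(4L^2)-O(1),\\
\bar h(L^2)&\le L^2+e_h(4L^2)+O(\lg L),\\
\hat h(L)&\le L+e_h(4L^2)+O(\lg L).
\end{aligned}$$

Substituting in (7), we find $3L^2\le(12+416)L^2\Sigma+O(L)$. Since $3/428>1/150$, the theorem follows. Q.E.D.

*Corollary 1 to Theorem 3:* Every exact entropy satisfies

$$e_h(n)\ge\frac n{150\lg n}\quad\text{for infinitely many }n,\tag{12}$$

$$e_h(n)\ge\frac{\sqrt n}{850}\quad\text{for all }n\ge n_0,\tag{13}$$

where $n_0$ does not depend on $h$.

*Proof:* The sum $\sum_{j=J+1}^{2J+3}1/j$ tends to $\ln2<1$. So for every large $J$, some $j$ in this range has $e_h(2^j)/2^j\ge1/(150j)$. This proves (12).

For (13), take the largest $L=2^J$ with $8L^2\le n$. Then $L>\sqrt{n/32}$, and the sum in (11) is at most $e_h(n)/L$. Q.E.D.

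## V. Exact Entropies Close to $K$

We first construct an entropy that follows $K$ up to a ceiling $T$. The construction adds a concave quadratic function of $\#S$ and then truncates. Chierichetti, Dasgupta, and Kumar [10, Theorem 3] used such a quadratic to repair approximately submodular functions. Csirmaz [11] used one, with a ceiling, to show the limits of Shannon-type arguments in secret sharing. Here the ceiling makes the error independent of the number of strings in the domain.

*Theorem 4:* There is a constant $C$ such that for each integer $T\ge2$ there is an exact entropy $h_T$ satisfying, for all nonempty finite $S$,

$$\min\{T,K(S)\}\le h_T(S)\le\min\bigl\{T,\;K(S)+C\,\#S\sqrt{T\lg T}\bigr\}.\tag{14}$$

The functions $h_T$ are upper semicomputable, uniformly in $T$.

*Proof:* Appendix A provides an integer $d=O(\lg T)$, computable from $T$, with the following properties. We have $d\ge\max\{2,K(\emptyset)\}$, and whenever $\#S\le T$ and $a,b$ are distinct strings outside $S$,

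$$K(S)\le K(S\cup\{a\})+d,\tag{15}$$

$$K(S\cup\{a,b\})+K(S)\le K(S\cup\{a\})+K(S\cup\{b\})+d.\tag{16}$$

Let $\ell=\lceil\sqrt{2T/d}\,\rceil$, so that $\ell\le T$. For sets of at most $\ell+1$ strings define

$$f(S)\triangleq K(S)-K(\emptyset)+\phi(\#S),\qquad\phi(s)\triangleq d\sum_{i=0}^{s-1}(\ell+2-i).$$

The increments of $\phi$ are at least $d$, and each is smaller by $d$ than the one before. So (15) shows that $f$ is monotone, and (16) shows that

$$0\le f(a\mid S,b)\le f(a\mid S)\qquad(\#S\le\ell-1).\tag{17}$$

Also $\phi(\ell)=d\ell(\ell+5)/2\ge T+d$. Hence $f(S)\ge T$ when $\#S$ is $\ell$ or $\ell+1$. Define

$$h_T(S)\triangleq\begin{cases}\min\{T,f(S)\},&\#S\le\ell+1,\\ T,&\#S>\ell+1.\end{cases}$$

To prove (3) and (4) it suffices, by adding strings one at a time, to prove the inequalities of (17) for $h_T$ and all $S$. If $\#S\ge\ell$, all the values of $h_T$ involved equal $T$.

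Otherwise put $p=f(S)$, $q=f(S,b)$, $\alpha=f(a\mid S)$, and $\beta=f(a\mid S,b)$. Then $p\le q$ and $0\le\beta\le\alpha$. The function $\tau(t)=\min\{T,t\}$ is nondecreasing and concave, so

$$0\le\tau(q+\beta)-\tau(q)\le\tau(p+\beta)-\tau(p)\le\tau(p+\alpha)-\tau(p).$$

This is the required inequality.

The lower bound in (14) holds because $\phi(s)\ge d\ge K(\emptyset)$ for $s\ge1$. The upper bound holds because

$$\phi(s)\le sd(\ell+2)=O\bigl(s\sqrt{T\lg T}\bigr).$$

For $\#S>\ell+1$ we use $T\le\phi(\ell)$ as well. Upper semicomputability is inherited from $K$. Q.E.D.

*Corollary 1 to Theorem 4:* For large $n$, the least value of $e_h(n)$ over all exact entropies is $\Omega(\sqrt n)$ and $O(\sqrt{n\lg n})$.

*Proof:* Use (13), and (14) with $T=3n$. Q.E.D.

*Corollary 2 to Theorem 4:* Consider the inequalities $\sum_Sa_Sh(S)\ge0$ that hold for all exact entropies, in which $S$ ranges over sets of one or two strings of length at most $n$, and $\sum_S|a_S|\le1$. The largest value of $-\sum_Sa_SK(S)$ among them is $\Omega(\sqrt n)$ and $O(\sqrt{n\lg n})$.

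*Proof:* A polymatroid on the strings of length at most $n$ extends to an exact entropy by ignoring longer strings. So the restrictions of exact entropies to the sets $S$ in question form a polyhedral cone. By linear programming duality, the largest violation equals the distance, in the maximum norm, from $(K(S))$ to this cone. That distance is $\min_he_h(n)+O(1)$. Q.E.D.

These inequalities are of Shannon type, so they hold for all random variables of finite entropy. There is no conflict with [5], where the inequality is fixed and the constant in the error term depends on it.

An entropy that serves all lengths at once is obtained by averaging over overlapping ranges of complexity.

*Theorem 5:* There is an upper semicomputable exact entropy $h$ such that, for all nonempty finite $S$,

$$|h(S)-K(S)|=O\!\left(\frac{\#S\cdot\kappa}{\lg\kappa}\right),\tag{18}$$

where $\kappa$ is the largest of $2$, $K(S)$, and the numbers $K(\{x\})$ for $x\in S$. In particular, $e_h(n)=O(n/\lg n)$.

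*Proof:* Let $S^{(j)}$ be the set of those $x\in S$ with $K(\{x\})>4^j$. Define

$$h(S)\triangleq\frac1{\ln(3/2)}\sum_{j\ge1}\frac{h_{8^j}(S^{(j)})}j.\tag{19}$$

Intersecting the argument with a fixed set of strings preserves (3) and (4), as does taking nonnegative combinations. For each $S$ only finitely many terms are nonzero. Thus $h$ is an exact entropy.

Write $s=\#S$ and $J=\lg\kappa$. We divide the terms into three ranges.

If $j\ge J/2$, then $S^{(j)}$ is empty and the term vanishes.

If $j<J/3$, the term lies between $0$ and $8^j/j$. These terms total $O(\kappa/J)$.

Suppose that $J/3\le j<J/2$. Adding or removing a string $x$ changes the complexity of a set by at most $K(\{x\})+O(1)$. Hence $K(S^{(j)})=K(S)+O(s4^j)$. Also $K(S)\le8^j$ and $\sqrt{8^j\lg8^j}=O(4^j)$. So (14) gives

$$h_{8^j}(S^{(j)})=K(S)+O(s4^j).$$

This holds also when $S^{(j)}$ is empty. After division by $j$, these errors total $O(s\kappa/J)$. Finally,

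$$\sum_{J/3\le j<J/2}\frac1j=\ln\frac32+O(1/J).$$

This proves (18).

As upper bounds on $K$ improve, the approximations to the sets $S^{(j)}$ shrink, and only a computably bounded number of them are ever nonempty. Since each $h_T$ is monotone and upper semicomputable, so is $h$. Q.E.D.

By (12) and Theorem 5, there is an exact entropy with error $O(n/\lg n)$ and none with error $o(n/\lg n)$.

The entropy (19) keeps the first-order meaning of program size. For strings of length at most $n$,

$$h(y\mid x)=K(y\mid x^*)+O(n/\lg n).$$

Thus the complement of $x$, which has infinite conditional entropy under $H^*$, has conditional entropy $o(n)$. On the initial segments of any infinite sequence, $h$ and $K$ have the same rate per symbol whenever either rate exists.

## VI. Entropies Invariant Under Computation

One may give up numerical agreement with $K$ and ask only for its characteristic property, that computation creates no information. Call $h$ *invariant* if for every partial recursive $g$ there is a constant $c_g$ such that

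$$h(g(x,y)\mid x,y)\le c_g$$

whenever $g(x,y)$ is defined.

*Theorem 6:* Every invariant exact entropy satisfies $h(x)=O(\sqrt{K(x)})$, with a constant depending on $h$. There is an invariant exact entropy for which

$$h(x)=\Omega\!\left(\frac{\sqrt{K(x)}}{\lg^2(K(x)+2)}\right).$$

*Proof:* Let $h$ be invariant. Then $c(m)$ is bounded, so $\Gamma=O(L)$ in Theorem 2. Building a string from single bits by concatenation gives $\hat h(L)=O(L)$ for powers of two $L$. Hence (7) becomes

$$\bar h(4L^2)\le\bar h(L^2)+O(L).$$

Summing over powers of two gives $\bar h(L^2)=O(L)$.

If $r$ is uniformly distributed, so is $z\oplus r$, and $z=r\oplus(z\oplus r)$. Therefore $\hat h(m)\le2\bar h(m)+O(1)$, and $\hat h(L^2)=O(L)$.

Given $x$, append $10\cdots0$ to a shortest program for $x$ so as to reach a length $L^2=O(K(x))$, with $L$ a power of two. A fixed partial recursive function recovers $x$ from the padded string. So $h(x)\le\hat h(L^2)+O(1)$, which proves the first assertion.

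For the second, put

$$h\triangleq\sum_{j\ge1}\frac{h_{2^j}}{j^2\,2^{j/2}}.$$

By (14) the series converges on each finite set, and so defines an exact entropy. Also by (14),

$$h_{2^j}(g(x,y)\mid x,y)\le c'_g+O(j^{1/2}2^{j/2}),$$

where $c'_g$ depends only on $g$. The weighted sum of these bounds is finite, so $h$ is invariant. The single term $j=\lceil\lg(K(\{x\})+1)\rceil$ gives the stated lower bound. Q.E.D.

## VII. Entropies of Random Ensembles

The entropies of Section V were not constructed from a probability distribution. We now ask whether one ensemble can reproduce $K$, even to first order.

Let $V=\{0,1\}^n$ and $N=2^n$. Let $Z=(Z_v)_{v\in V}$ be jointly distributed discrete random variables. For a tuple $t$ of members of $V$, let $Z_t$ be the corresponding tuple of variables, and $H(Z_t)$ its Shannon entropy. For an outcome $z$ of $Z$, put

$$p_t(z)\triangleq\Pr(Z_t=z_t),\qquad\iota_t(z)\triangleq-\lg p_t(z).$$

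Like $H^*$, the self-information $\iota$ is the negative logarithm of a joint probability, and it obeys the chain rule exactly.

*Theorem 7:* For all sufficiently large $n$, the following hold for every such $Z$.

a) Some tuple $t$ of at most 24 strings satisfies

$$\Pr\bigl(|\iota_t(Z)-K(t)|>n/20\bigr)>1/20.$$

b) If each $Z_v$ takes at most $2^n$ values, then some tuple $t$ of at most 24 strings satisfies

$$|H(Z_t)-K(t)|>10^{-4}n.$$

Both parts follow from one lemma. Throughout this section $o(1)$ is uniform in $Z$.

*Lemma 1:* For large $n$ there is a list $\mathcal E$ of $N^5$ members of $V^{24}$, computable from $n$, with the following property. Let $t$ be uniform on the list, $u$ uniform on $V^2$, and $t'$ uniform on $V^{24}$, all independent of $Z$. Then, for every $Z$,

$$\Pr(\iota_t\le5.1n)\le12\Pr(\iota_u<1.9n)+\Pr(\iota_{t'}<6n)+o(1).\tag{20}$$

*Proof of Theorem 7:* A member of $\mathcal E$ is specified by $n$ and an index of $5n$ bits, so

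$$K(t)\le5n+O(\lg n)\qquad(t\in\mathcal E).\tag{21}$$

Suppose a) fails. By (21), the left side of (20) is at least $19/20$. All but a vanishing fraction of the pairs $u$ have $K(u)\ge1.95n$, and all but a vanishing fraction of the tuples $t'$ have $K(t')\ge7n$. So the right side is at most $13/20+o(1)$, a contradiction.

Suppose b) fails, and write $\epsilon=10^{-4}$. Since $H(Z_t)$ is the mean of $\iota_t$, Markov's inequality and (21) show that the left side of (20) is at least

$$1-\frac{5+\epsilon}{5.1}-o(1)>0.019.$$

For any $k$-tuple $s$, the variable $Z_s$ takes at most $2^{kn}$ values, so $\Pr(\iota_s>kn+\lambda)\le2^{-\lambda}$ for $\lambda\ge0$. Writing $y^+=\max\{y,0\}$, we obtain $E(\iota_s-kn)^+\le2$. Hence

$$E(kn-\iota_s)^+\le kn-H(Z_s)+2.$$

Now take $k=2$ or $k=24$, and average over $s\in V^k$. The mean of $K(s)$ is at least $kn$, so the averaged right side is at most $\epsilon n+2$. By Markov's inequality, the right side of (20) is at most

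$$120\epsilon+\epsilon/18+o(1)<0.013.$$

This is again a contradiction. Q.E.D.

The lemma rests on a count. A random list contains more than $N^5$ bits of information. If its members had low self-information while most tuples did not, then coincidences among about $N^{2.6}$ samples of $Z$ would locate them, and those samples have a much shorter description. Pairs of samples that coincide in very many places need separate treatment.

*Proof of Lemma 1:* Regard a member of $V^{24}$ as 12 consecutive *blocks* in $V^2$. The *density* of a set $G\subseteq V^{24}$ is $\#G/N^{24}$. Put $m=\lceil N^{2.6}\rceil$. We use three types of subsets of $V^{24}$, none of which refers to $Z$.

1. The set of tuples having some block in $D$, where $D\subseteq V^2$.
2. A union of at most $N^{3.9}$ sets $A^{24}$, where $A\subseteq V$.
3. A set formed as follows. Take arrays $y_1,\dots,y_m,y'_1,\dots,y'_m$ in $\{1,\dots,2m\}^V$ and sets $\Lambda_1,\dots,\Lambda_m\subseteq V^2$. Let $W_{ij}$ consist of the pairs in $\Lambda_i$ at both of whose members $y_i$ and $y'_j$ agree. Take the union of the sets $W_{ij}^{12}$ for which $\#W_{ij}\le N^{1.5}$.

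Appendix B constructs a list $\mathcal E$ such that, for every set $G$ of these types, the fraction of the list lying in $G$ is within $1/n$ of the density of $G$.

Fix $Z$. For two outcomes define

$$W(z,z')\triangleq\{u\in V^2:\ p_u(z)\le N^{-1.9},\ z_u=z'_u\}.$$

Call $(z,z')$ *sparse* if $\#W(z,z')\le N^{1.5}$, and *dense* otherwise. For fixed $z$ and a fresh sample $z'$, the mean of $\#W(z,z')$ is at most $N^{0.1}$. Thus

$$\Pr\bigl((z,z')\text{ is dense}\bigr)\le N^{-1.4}.\tag{22}$$

Call $(t,z)$ *regular* if $p_t(z)\ge N^{-5.1}$ and every block $u$ of $t$ has $p_u(z)\le N^{-1.9}$.

Consider the following experiment. Choose $t$ from $\mathcal E$, and independently sample $z$. Then sample $z'$ from the distribution of $Z$ conditioned on $Z_t=z_t$. Let $\pi_s$ be the probability that $(t,z)$ is regular and $(z,z')$ is sparse. Let $\pi_d$ be the probability that $(t,z)$ is regular and $(z,z')$ is dense.

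For each $z$, apply the sampling property of $\mathcal E$ to the set of type 1 with $D=\{u:p_u(z)>N^{-1.9}\}$. Its density is at most $12\,\#D/N^2$. Averaging over $z$ gives

$$\Pr(\iota_t\le5.1n)\le\pi_s+\pi_d+12\Pr(\iota_u<1.9n)+o(1).\tag{23}$$

*The sparse case.* Take independent samples $z_1,\dots,z_m,z'_1,\dots,z'_m$ of $Z$. Let $G$ be the union of the sets $W(z_i,z'_j)^{12}$ over the sparse pairs $(z_i,z'_j)$. In each coordinate the $2m$ sampled values can be renamed $1,\dots,2m$ without changing which are equal. So $G$ is of type 3, with $\Lambda_i=\{u:p_u(z_i)\le N^{-1.9}\}$. Its density is at most $m^2N^{18}/N^{24}=o(1)$. It therefore always contains only a fraction $o(1)$ of $\mathcal E$.

Fix $t\in\mathcal E$, and let $\gamma_t$ be the probability, given $t$, of the event defining $\pi_s$. Put $g(z,z')=1/p_t(z)$ if $z_t=z'_t$, $(t,z)$ is regular, and $(z,z')$ is sparse. Otherwise put $g(z,z')=0$. For independent samples $z,z'$,

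$$Eg=\gamma_t,\qquad g\le N^{5.1},\qquad E(g\mid z)\le1,\qquad E(g\mid z')\le1.$$

The sum $Y=\sum_{i,j}g(z_i,z'_j)$ has mean $m^2\gamma_t$. Two of its terms are independent unless they share a sample, so

$$\operatorname{Var}Y\le m^2N^{5.1}\gamma_t+2m^3\gamma_t.$$

Let $\delta=N^{5.1}/m^2+2/m=o(1)$. If $\gamma_t>\sqrt\delta$, Chebyshev's inequality gives $\Pr(Y=0)\le\delta/\gamma_t\le\sqrt\delta$. In every case, then, $\Pr(Y>0)\ge\gamma_t-\sqrt\delta$.

But $Y>0$ implies $t\in G$. Averaging over $t\in\mathcal E$, we conclude that

$$\pi_s=o(1).\tag{24}$$

*The dense case.* Take independent samples $z,z'_1,\dots,z'_Q$, where $Q=\lceil N^{5.2}\rceil$. Let $A_j\subseteq V$ be the set on which $z$ and $z'_j$ agree. Let $G'$ be the union of the sets $A_j^{24}$ for which $(z,z'_j)$ is dense.

By (22), the mean number of such $j$ is $O(N^{3.8})$. Thus $G'$ is of type 2 with probability $1-o(1)$. Given $z$, a tuple $t'$ lies in $G'$ with probability at most $Qp_{t'}(z)$. So the mean density of $G'$ is at most

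$$\Pr(\iota_{t'}<6n)+QN^{-6}.$$

The mean fraction of $\mathcal E$ lying in $G'$ is therefore at most $\Pr(\iota_{t'}<6n)+o(1)$.

Now fix a regular $(t,z)$, and let $\rho$ be the conditional probability, in the experiment above, that $(z,z')$ is dense. Each $z'_j$ independently agrees with $z$ on $t$ and forms a dense pair with it with probability $p_t(z)\rho\ge N^{-5.1}\rho$. Hence

$$\Pr(t\in G'\mid z)\ge1-\exp(-N^{0.1}\rho)\ge\rho\bigl(1-\exp(-N^{0.1})\bigr),$$

the last step by concavity in $\rho$. Averaging over $t$ and $z$ gives

$$\pi_d\le\Pr(\iota_{t'}<6n)+o(1).\tag{25}$$

Equations (23)–(25) prove (20). Q.E.D.

*Corollary 1 to Theorem 7:* Assign to every string $x$ a random variable $Z_x$ with at most $2^{|x|}$ values, with any joint distribution. Let $h(S)$ be the joint Shannon entropy of the variables $Z_x$, $x\in S$. Then $e_h(n)\ge cn$ for all large $n$, where $c>0$ is an absolute constant.

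*Proof:* The function $h$ is an exact entropy. Theorem 7b) and Lemma 1 of Theorem 3 give

$$144\,e_h(24n)+O(1)\ge10^{-4}n.$$

Since $e_h$ is nondecreasing, the corollary follows. Q.E.D.

Theorem 7a) does not conflict with Theorem 1. The quantity $H^\circ(S)$ is the self-information of one particular event, that a random set contains $S$. Theorem 7a) concerns the outcomes that typically occur.

We can now compare the costs of the successive requirements. The chain rule and nonnegativity cost $O(1)$. The rule that conditioning never increases entropy raises the cost to $n^{1/2+o(1)}$ for a given bound $n$ on the length, and to order $n/\lg n$ for an entropy that serves all lengths. Requiring the entropy to come from random strings of the same lengths as the originals raises it to order $n$.

Two questions remain. We have not removed the factor $\sqrt{\lg n}$ between the bounds in Corollary 1 to Theorem 4. Nor have we decided whether the Shannon entropies of variables with unrestricted ranges can have error $o(n)$. For these we have proved only the lower bounds of Section IV.

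## Appendix A

Let $\#S\le T$, and let $a,b$ be distinct strings outside $S$. The pair $(S,a)$ can be recovered from the set $S\cup\{a\}$ and the position of $a$ in it, which is an integer at most $T+1$. Thus

$$K(S,a)\le K(S\cup\{a\})+O(\lg T),$$

and likewise for $b$. Here $K(S,a)$ is the complexity of the ordered pair consisting of the code of $S$ and the string $a$.

Since $K(S)\le K(S,a)+O(1)$, we obtain (15). Since $K(S\cup\{a,b\})\le K(S,a,b)+O(1)$, inequality (1) with $z=S$ gives (16). We may take $d=c_0\lceil\lg T\rceil$ for a sufficiently large integer constant $c_0$.

## Appendix B

There are at most $2^{N^2}$ sets of type 1, at most $2^{N^{4.9}}$ of type 2, and at most

$$(2m)^{2mN}\,2^{mN^2}=2^{O(N^{4.6})}$$

of type 3. All of them can be listed effectively from $n$.

Choose $N^5$ members of $V^{24}$ independently and uniformly. By Hoeffding's inequality [15], the fraction falling in a given set differs from its density by more than $1/n$ with probability at most $2\exp(-2N^5/n^2)$. For large $n$, the sum of these probabilities over all sets of the three types is less than one.

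A list with the required property therefore exists. The property is decidable, and we let $\mathcal E$ be the lexicographically first such list.

## References

[1] R. J. Solomonoff, "Complexity-based induction systems: Comparisons and convergence theorems," *IEEE Trans. Inform. Theory*, vol. IT-24, no. 4, pp. 422–432, 1978.

[2] A. K. Zvonkin and L. A. Levin, "The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms," *Russ. Math. Surveys*, vol. 25, no. 6, pp. 83–124, 1970.

[3] P. Gács, "On the symmetry of algorithmic information," *Soviet Math. Dokl.*, vol. 15, pp. 1477–1480, 1974.

[4] G. J. Chaitin, "A theory of program size formally identical to information theory," *J. Ass. Comput. Mach.*, vol. 22, no. 3, pp. 329–340, 1975.

[5] D. Hammer, A. Romashchenko, A. Shen, and N. Vereshchagin, "Inequalities for Shannon entropy and Kolmogorov complexity," *J. Comput. Syst. Sci.*, vol. 60, no. 2, pp. 442–464, 2000.

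[6] B. Steudel, D. Janzing, and B. Schölkopf, "Causal Markov condition for submodular information measures," arXiv:1002.4020, 2010.

[7] L. Lang, P. Baudot, R. Quax, and P. Forré, "Information decomposition diagrams applied beyond Shannon entropy: A generalization of Hu's theorem," arXiv:2202.09393, 2022.

[8] An. Muchnik and N. Vereshchagin, "Shannon entropy vs. Kolmogorov complexity," in *Proc. Int. Computer Science Symp. in Russia*, 2006.

[9] T. Kaced and A. Romashchenko, "Conditional information inequalities for entropic and almost entropic points," *IEEE Trans. Inform. Theory*, vol. 59, no. 11, 2013.

[10] F. Chierichetti, A. Dasgupta, and R. Kumar, "On additive approximate submodularity," arXiv:2010.02912, 2020.

[11] L. Csirmaz, "The size of a share must be large," *J. Cryptology*, vol. 10, pp. 223–231, 1997.

[12] M. Adler, N. J. A. Harvey, K. Jain, R. Kleinberg, and A. Rasala Lehman, "On the capacity of information networks," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2006.

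[13] A. Shen, V. A. Uspensky, and N. Vereshchagin, *Kolmogorov Complexity and Algorithmic Randomness*. Providence, RI: Amer. Math. Soc., 2017.

[14] T. M. Cover, "Universal gambling schemes and the complexity measures of Kolmogorov and Chaitin," Rep. 12, Statistics Dept., Stanford Univ., 1974.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Ass.*, vol. 58, pp. 13–30, 1963.
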